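# Reweighted Langevin Diffusions at Every Selection Strength: a Monotone Spectral Gap and Its Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted Langevin diffusion minimizes a potential $V$ by adding a source term $\varepsilon m(V)$, with $m$ decreasing, to the Fokker–Planck equation. Lyu, Chen, Lyu and Hao showed that, for generic Morse potentials and small noise $\sigma$, the spectral gap increases on an unspecified neighbourhood of $\varepsilon=0$. We prove that it is strictly increasing on all of $[0,\infty)$, with an asymptotically optimal lower bound on its slope. We need $m$ to have a nonzero slope at the minimum value, but $V$ need only be continuous away from its nondegenerate global minimizer. For linear $m$ and quadratically growing $V$, the noise threshold is inverse polynomial in the dimension and independent of the barriers. We also prove that the equilibrium law of the objective decreases stochastically in $\varepsilon$, outside an exponentially small window where this can fail. For generic Morse potentials we determine the gap up to a factor $1+o(1)$, uniformly in $\varepsilon\ge0$.

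## 1. Introduction

A standard way to minimize a nonconvex function $V:\mathbb R^d\to\mathbb R$ is to run the Langevin dynamics
$$d x_t=-\nabla V(x_t)\,dt+\sigma\,d\mathcal B_t .$$
Small noise is needed for the invariant measure $\nu\propto e^{-2V/\sigma^2}$ to concentrate near the global minimizer $x^*$. In the presence of a second local minimum, small noise also makes the spectral gap exponentially small (Helffer et al., 2004; Bovier et al., 2005).

Selection can move mass between wells without waiting for barrier crossings. Birth–death samplers use a density-dependent selection rate to obtain barrier-independent convergence rates (Lu et al., 2019; 2022). Lyu et al. (2023) proposed the Reweighted Interacting Langevin Diffusion (RILD), whose selection rate is simply $W=\varepsilon m(V)$. Their main theorem assumes the Morse conditions of Nier (2004) and small $\sigma$. It states that for sufficiently small $\varepsilon$ the gap increases and the principal eigenfunction concentrates more on $x^*$. The argument is first-order perturbation theory at fixed $\sigma$. It gives no range for $\varepsilon$, and so leaves open whether the gap ever ceases to be exponentially small.

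General semiclassical results give further information. Chen & Lou (2008) found the limit of the principal eigenvalue under a large gradient drift. That eigenvalue is dual to the Donsker–Varadhan functional, whose metastable expansions are known (Di Gesù & Mariani, 2017; Landim et al., 2025; Kim & Seo, 2026). For smooth Morse potentials, the harmonic approximation of Simon (1983) gives the limit of the gap at each fixed $\varepsilon$. Herman et al. (2025) gave non-asymptotic versions of this approximation for $-\Delta+\lambda^2f$. They point out that the gap grows at large coupling, and that avoided crossings are the obstacle at intermediate coupling. Monotonicity of a gap in the coupling is known for symmetric single wells in one dimension; see Ashbaugh & Kielty (2020).

These results do not decide whether stronger selection always helps in RILD. For instance, the fixed-$\varepsilon$ limit of the gap is constant for large $\varepsilon$, so it does not determine the sign of the slope. We answer this question at small noise. Our contributions are the following.

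- The gap is strictly increasing on the whole half-line $\varepsilon\ge0$, with one noise threshold and no Morse assumption (Theorem 3.2).
- Every tail probability of the objective at equilibrium is strictly decreasing in $\varepsilon$, outside an exponentially small window (Theorem 3.3).
- For generic Morse potentials, one explicit formula gives the gap uniformly in $\varepsilon\ge0$ (Theorem 3.4).
- Counterexamples show that small noise, uniqueness of the minimizer, the second-order expansion at it, and the exceptional window cannot be dropped (Section 4).

## 2. Preliminary

### 2.1 Overdamped Langevin Dynamics

Put $h=\sigma^2/2$ and fix a positive definite preconditioner $C$. Unless stated otherwise, $V$ is continuous, tends to infinity at infinity, and has a unique global minimizer $x^*$, with $V(x^*)=0$. Let $\nu$ be the probability measure proportional to $e^{-V/h}$. For smooth $V$, the generator
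$$\mathcal L_Cf=-\langle C\nabla V,\nabla f\rangle+h\,\mathrm{div}(C\nabla f)$$
is self-adjoint in $L^2(\nu)$. The following is the setting of Helffer et al. (2004) and Nier (2004). Our two monotonicity theorems do not use it.

**Assumption 2.1.** $V$ is a smooth Morse function. For some $c>0$, outside a compact set, $|\nabla V|\ge c$ and $|\nabla^2V|\le c^{-1}|\nabla V|^2$. The critical values are distinct. So are the differences $V(z')-V(z)$, where $z'$ is a critical point of index one and $z$ is a local minimum.

We attach a rate $r_z$ to each critical point $z\ne x^*$. If $z$ is not a local minimum, $r_z$ is the sum of the absolute values of the negative eigenvalues of $C\nabla^2V(z)$. If $z$ is a local minimum, let $\tilde z$ be the saddle at the lowest level at which $z$ can be joined to $\{V<V(z)\}$, and set
$$S_z=V(\tilde z)-V(z),\qquad r_z=\frac{r_{\tilde z}}{2\pi}\sqrt{\frac{\det\nabla^2V(z)}{|\det\nabla^2V(\tilde z)|}}\;e^{-S_z/h}.$$

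**Proposition 2.2** (Helffer et al., 2004; see also Bovier et al., 2005). *Under Assumption 2.1, suppose there are $n$ local minima $z\neq x^*$. Then the $n$ lowest nonzero eigenvalues of $-\mathcal L_C$ are $(1+o(1))r_z$ as $h\to0$, one for each such $z$.*

We also use the harmonic approximation.

**Proposition 2.3** (Simon, 1983). *Let $P\ge0$ and $J$ be smooth, with $J$ bounded and $\liminf_{|x|\to\infty}P>0$. Suppose the zero set of $P$ is finite and nonempty, and $\nabla^2P$ is nonsingular on it. As $h\to0$, the $k$-th min–max value of $-h\Delta+P/h+J$ converges to the $k$-th eigenvalue of*
$$\bigoplus_{P(z)=0}\Big(-\Delta+\tfrac12\langle y,\nabla^2P(z)y\rangle+J(z)\Big).$$
*The upper bound is achieved by trial functions supported in any given neighbourhood of the zeros.*

### 2.2 Reweighted Interacting Langevin Diffusion

The mean-field RILD equation with fixed preconditioner is
$$\partial_t\tilde p_t=\big(\mathcal L_C^\dagger+\varepsilon m(V)\big)\tilde p_t,\qquad p_t=\tilde p_t\Big/\int\tilde p_t .$$
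Adding a constant to $m$ does not change $p_t$. We therefore put $U=m(0)-m(V)\ge0$ and study $-\mathcal L_C+\varepsilon U$ through its form
$$Q_\varepsilon(f)=\int\big(h\langle C\nabla f,\nabla f\rangle+\varepsilon Uf^2\big)\,d\nu .$$
The form domain consists of all $f\in H^1_{\rm loc}\cap L^2(\nu)$ with $Q_\varepsilon(f)<\infty$, and $C_c^\infty$ is a core. No derivative of $V$ is involved.

Let $E_0\le E_1\le\cdots$ be the min–max values of $Q_\varepsilon$ in $L^2(\nu)$. The spectral gap is
$$g(\sigma,\varepsilon)=E_1-E_0 .$$
This is the exponential convergence rate $\lambda_0-\lambda_1$ of Lyu et al. (2023). When $g>0$, the value $E_0$ is a simple eigenvalue with a continuous positive eigenfunction $\phi_\varepsilon$. The invariant probability measure of the dynamics is then $\mu_\varepsilon\propto\phi_\varepsilon\nu$. At $\varepsilon=0$ we have $E_0=0$, $\phi_0=1$ and $\mu_0=\nu$.

## 3. Theoretical properties

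All proofs are in Appendix A. Our hypotheses are as follows.

**Assumption 3.1.**

1. For a positive definite matrix $A$ and $V_0(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$, we have $V=V_0+o(|x-x^*|^2)$ as $x\to x^*$.
2. The function $m:[0,\infty)\to\mathbb R$ is continuous and nonincreasing, with right derivative $m'(0)=-\kappa<0$.
3. $\int(1+U)e^{-V/h}\,dx<\infty$ for some $h>0$.

Let $a_1\le\dots\le a_d$ be the eigenvalues of $CA$, and put $K=a_d/a_1$. In the quadratic model $V=V_0$, $U=\kappa V_0$, the gap is exactly
$$\omega(\sigma,\varepsilon)=\sqrt{a_1^2+\kappa a_1\sigma^2\varepsilon}.$$

### 3.1 Spectral gap enhancement at every selection strength

At small noise, the gap grows almost as fast as in the quadratic model, or faster, whatever the rest of the landscape looks like.

**Theorem 3.2.** *Under Assumption 3.1, for every $\eta\in(0,1)$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and all $0\le\varepsilon<\varepsilon'<\infty$,*
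$$g(\sigma,\varepsilon')-g(\sigma,\varepsilon)\ \ge\ (1-\eta)\big(\omega(\sigma,\varepsilon')-\omega(\sigma,\varepsilon)\big)\ >\ 0. \tag{1}$$
*Suppose also that $m$ is linear, that $V\ge\alpha V_0$ everywhere, and that $|V-V_0|\le MV_0^{3/2}$ on $\{V_0\le1\}$, where $0<\alpha\le1\le M$. Then, with an absolute constant $c>0$, one may take*
$$\sigma_0^2=c\,\alpha^6\eta^{15}M^{-2}K^{-11}d^{-15}. \tag{2}$$

The quadratic model shows that $1-\eta$ cannot be replaced by a number larger than $1$. The exponents in (2) are not optimized. The threshold does not involve the number of local minima or the heights of the barriers.

### 3.2 Concentration of the invariant measure

We measure concentration by the full distribution of the objective.

**Theorem 3.3.** *Under Assumption 3.1 there is $c_*>0$ with the following property. For every $L>0$ there is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, $0\le\varepsilon<\varepsilon'<\infty$ and $v>0$,*
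$$\mu_{\varepsilon'}(V>v)<\mu_\varepsilon(V>v), \tag{3}$$
*provided that $\varepsilon'\ge e^{-c_*/\sigma^2}$ or $v\le L\sigma^2$.*

In particular, for every $\varepsilon\ge e^{-c_*/\sigma^2}$, the objective is stochastically smaller under $\mu_\varepsilon$ than under the Gibbs measure.

### 3.3 The sharp size of the spectral gap

**Theorem 3.4.** *Under Assumptions 2.1 and 3.1, put*
$$g_*(\sigma,\varepsilon)=\min\Big\{\omega(\sigma,\varepsilon),\ \min_{\nabla V(z)=0,\ z\ne x^*}\big(r_z+\varepsilon U(z)\big)\Big\}.$$
*Then*
$$\lim_{\sigma\to0}\ \sup_{\varepsilon\ge0}\ \Big|\frac{g(\sigma,\varepsilon)}{g_*(\sigma,\varepsilon)}-1\Big|=0 .$$

Thus each spurious critical point loses mass at the sum of its escape rate and its selection rate. At $\varepsilon=0$ the formula is the Eyring–Kramers law, and at fixed $\varepsilon>0$ it follows from Proposition 2.3. The new content is the uniformity, which includes the crossovers at exponentially small $\varepsilon$ and the regime $\varepsilon\to\infty$.

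Lyu et al. do not assume $m'(0)<0$. Without that assumption we still obtain monotonicity on an interval independent of $\sigma$, in the multi-well case that their proof treats.

**Proposition 3.5.** *Let Assumptions 2.1 and 3.1(3) hold. Suppose $m$ is continuous and strictly decreasing, and $V$ has at least two local minima. Then there are $\varepsilon_0,\sigma_0>0$ such that $g(\sigma,\cdot)$ is strictly increasing on $[0,\varepsilon_0]$ for every $\sigma\le\sigma_0$.*

## 4. Counterexamples

In this section $d=2$, $C=I$ and $m(v)=-v$.

**Proposition 4.1.** *The gap fails to be nondecreasing in $\varepsilon$:*

*(a) for all small $\sigma$, for some smooth $V$ with two nondegenerate global minimizers;*

*(b) at some $\sigma>0$, for some smooth $V$ satisfying Assumption 3.1;*

*(c) along a sequence $\sigma_n\to0$, for some $V$ with Lipschitz gradient and $c|x|^2\le V\le c^{-1}|x|^2$.*

Selection can also raise a tail probability. Mass removed from a spurious well is redistributed over the rest of the space, including its high levels.

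**Proposition 4.2.** *There are a smooth $V$ satisfying Assumption 3.1 and a level $v>0$ such that, for all small $\sigma$ and $\varepsilon=e^{-10/\sigma^2}$, we have $\mu_\varepsilon(V>v)>\nu(V>v)$.*

## 5. Conclusion

At small noise, stronger selection always enlarges the spectral gap of RILD. Outside an exponentially small window, it also improves the whole equilibrium distribution of the objective. Like the theorem they extend, these results concern the mean-field equation with a fixed preconditioner. They do not bound the number of particles or the dependence on the initial distribution. Global monotonicity when $m'(0)=0$ remains open.

## References

Ashbaugh, M. S. and Kielty, D. Spectral gaps of 1-D Robin Schrödinger operators with single-well potentials. arXiv:2006.00308, 2020.

Bovier, A., Gayrard, V., and Klein, M. Metastability in reversible diffusion processes II. *J. Eur. Math. Soc.* 7, 2005.

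Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

Chen, X. and Lou, Y. Principal eigenvalue and eigenfunctions of an elliptic operator with large advection and its application to a competition model. *Indiana Univ. Math. J.* 57, 2008.

Di Gesù, G. and Mariani, M. Full metastable asymptotic of the Fisher information. *SIAM J. Math. Anal.* 49, 2017.

Fan, K. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Natl. Acad. Sci. USA* 35, 1949.

Gilbarg, D. and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

Helffer, B., Klein, M., and Nier, F. Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach. *Mat. Contemp.* 26, 2004.

Herman, D., Ozgul, G., Apte, A., Kim, J. L., Prakash, A., Shen, J., and Chakrabarti, S. Mechanisms for quantum advantage in global optimization of nonconvex functions. arXiv:2510.03385, 2025.

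Kim, D. and Seo, I. Gamma expansions of level two large deviation rate functionals for metastable diffusions. arXiv:2610.22117, 2026.

Landim, C., Lee, J., and Mariani, M. The Gamma expansion of the level two large deviation rate functional for reversible diffusion processes. arXiv:2509.13222, 2025.

Lu, Y., Lu, J., and Nolen, J. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

Lu, Y., Slepčev, D., and Wang, L. Birth-death dynamics for sampling: global convergence, approximations and their asymptotics. arXiv:2211.00450, 2022.

Lyu, J., Chen, Z., Lyu, W., and Hao, J. Reweighted interacting Langevin diffusions: an accelerated sampling method for optimization. arXiv:2301.12640, 2023.

Nier, F. Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach. *Journées Équations aux Dérivées Partielles*, Exposé VIII, 2004.

Simon, B. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38, 1983.

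## A. Proofs

Divide the form by $a_1$, rescale $\varepsilon$, and change variables affinely. This reduces the results of Section 3 to the case
$$C=I,\qquad x^*=0,\qquad \kappa=1,\qquad V_0=\tfrac12\sum a_ix_i^2,\qquad 1=a_1\le\dots\le a_d=K .$$
From now on $c$ and $C$ denote positive constants independent of $h$ and $\varepsilon$. Assumption 3.1 gives $c_0>0$ with
$$\min(U,V)\ge c_0\min(V_0,1). \tag{4}$$

We begin with a weighted version of IMS localization (see Simon, 1983).

**Lemma A.1.** *Let $(V^a,U^a)$ and $(V^b,U^b)$ be pairs of continuous functions with $U^a,U^b\ge0$, and let $s>0$. For $j=a,b$, let $E_k^j$ be the min–max values of*
$$Q^j(f)=\int(|\nabla f|^2+sU^jf^2)e^{-V^j}\quad\text{in }L^2(e^{-V^j}).$$
*Suppose that $|V^a-V^b|\le\delta<1/3$ and $U^a\ge(1-\delta)U^b$ on $\{V_0\le R\}$, and that $U^a\ge\Lambda$ on $\{V_0\ge R/4\}$. Then*
$$E_k^a+5K/R\ \ge\ \min\{(1-3\delta)E_k^b,\ s\Lambda\}.$$

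*Proof.* Let $\vartheta$ be $\frac\pi2(2\sqrt{V_0/R}-1)$ truncated to $[0,\pi/2]$. Since $|\nabla\sqrt{V_0}|^2\le K/2$, we have $|\nabla\vartheta|^2\le\gamma:=5K/R$.

We may assume $E_k^a+\gamma<s\Lambda$. Take $\lambda>E^a_k$ with $\lambda+\gamma<s\Lambda$, and a $(k+1)$-dimensional subspace of $C_c^\infty$ on which $Q^a\le\lambda\|\cdot\|_a^2$. For $f$ in this subspace put $f_1=f\cos\vartheta$ and $f_2=f\sin\vartheta$. The identity $|\nabla f_1|^2+|\nabla f_2|^2=|\nabla f|^2+|\nabla\vartheta|^2f^2$ gives
$$Q^a(f_1)+s\Lambda\|f_2\|_a^2\le(\lambda+\gamma)\big(\|f_1\|_a^2+\|f_2\|_a^2\big).$$
Hence $f\mapsto f_1$ is injective and $Q^a(f_1)\le(\lambda+\gamma)\|f_1\|_a^2$.

The function $f_1$ is supported in $\{V_0\le R\}$. Its $a$-Rayleigh quotient is therefore at least $(1-\delta)e^{-2\delta}\ge1-3\delta$ times its $b$-Rayleigh quotient. Thus $(1-3\delta)E_k^b\le\lambda+\gamma$. Let $\lambda\downarrow E_k^a$. ∎

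### Proof of Theorem 3.2

We write the gap as a difference of two concave functions. We then use the familiar fact that bounds on the values of a concave function control its derivative (Griffiths' lemma in statistical mechanics).

Put $s=\varepsilon h$, $V_h(y)=V(\sqrt hy)/h$ and $U_h(y)=U(\sqrt hy)/h$. Then $E_k=E_k(s)$ are the min–max values of the pair $(V_h,U_h)$ in Lemma A.1. In this proof, primes denote right derivatives in $s$. Set
$$D=d\sqrt K+2,\qquad \tau=\frac{\eta}{3D},\qquad\delta=\frac{\tau^3}{200}.$$

**Step 1: the quadratic model.** The pair $(V_0,V_0)$ is conjugate to a harmonic oscillator with frequencies $\omega_i=\sqrt{a_i^2+2sa_i}$, where $\omega_1=\omega$. Its first two eigenvalues are
$$e_0=\tfrac12\sum_i(\omega_i-a_i),\qquad e_1=e_0+\omega .$$
We have $\omega_i'=(1+2s/a_i)^{-1/2}\le\sqrt K\omega'$, $\ \omega_i-a_i\le2s\omega_i'$ and $\omega=(1+2s)\omega'$. With $e=e_0+e_1$, it follows that
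$$2e_0'\le e'\le D\omega',\qquad e_0\le2se_0',\qquad e_1\le D(1+s)\omega'\le D\omega . \tag{5}$$
Moreover,
$$\omega_i'((1+\tau)s)\ge(1-\tfrac\tau2)\omega_i'(s),\quad \omega_i'((1-\tau)s)\le(1+\tau)\omega_i'(s),\quad e_1((1+\tau)s)\le(1+\tau)e_1(s). \tag{6}$$

**Step 2: the choice of $h$.** We need some $R\ge1000K/\tau^3$ for which
$$\begin{gathered}|V_h-V_0|\le\delta\ \text{ and }\ |U_h-V_0|\le\delta V_0\quad\text{on }\{V_0\le R\},\\ U_h\ge\tau^{-2}\quad\text{on }\{V_0\ge R/4\},\qquad \nu(U)/h\le d/2+\tau .\end{gathered} \tag{7}$$
Fix such an $R$ with $c_0R/4\ge\tau^{-2}$. For small $h$, the first line follows from Assumption 3.1, and the lower bound on $U_h$ from (4). Laplace's method gives $\nu(U)/h\to d/2$. Thus (7) holds for all small $h$.

For the explicit statement, where $U=V$, take
$$R=\frac{1000K}{\alpha^2\tau^3},\qquad h\le\frac{\delta^2}{M^2R^3}.$$
This range contains the one given by (2). On $\{V_0\le R\}$ we have $|V_h-V_0|\le M\sqrt{hR}\,V_0\le\delta V_0/R$. On $\{V_0\ge R/4\}$ we have $U_h\ge\alpha R/4\ge\tau^{-2}$.

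For the last condition let $Z_0=\int e^{-V_0}$. Using $ve^{-v}\le e^{-v/2}$, $d\le1/(3\tau)$ and Markov's inequality, we get
$$\int_{V_0\le R}V_he^{-V_h}\le(1+\delta)e^\delta\tfrac d2Z_0,\qquad \int_{V_0>R}V_he^{-V_h}\le e^{-\alpha R/4}(4/\alpha)^{d/2}Z_0\le\delta Z_0,$$
$$\int e^{-V_h}\ge e^{-\delta}\big(1-\tfrac d{2R}\big)Z_0 .$$
Hence $\nu(U)/h\le(1+\tau^2)d/2+2\delta\le d/2+\tau$.

**Step 3: eigenvalue estimates.** Let $s\ge\tau/2$ and $k\in\{0,1\}$. By (5), $1\le e_1\le3Ds/\tau\le s/\tau^2$. Also $5K/R\le\delta$. Lemma A.1, applied in both directions, gives
$$E_k+\delta\ge(1-3\delta)e_k,\qquad e_k+\delta\ge\min\{(1-3\delta)E_k,\ sR/4\}.$$
Since $sR/4>2e_1\ge e_k+\delta$, we obtain
$$|E_k(s)-e_k(s)|\le5\delta\,e_1(s)\qquad(s\ge\tau/2). \tag{8}$$

**Step 4: derivative estimates.** By the principle of Fan (1949), $F=E_0+E_1$ is the infimum of $Q_\varepsilon(f_0)+Q_\varepsilon(f_1)$ over orthonormal pairs in $C_c^\infty$. So $F$ and $E_0$ are infima of nondecreasing affine functions of $s$. They are therefore concave and continuous on $[0,\infty)$, and $g=F-2E_0$ is absolutely continuous on compact intervals.

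Suppose $s\ge\tau$. By (5) and $(1+s)/s\le2/\tau$,
$$\xi:=\frac{5\delta\,e_1(s)}{\tau s}\le\frac{\tau D}{20}\,\omega'(s).$$
Concavity, together with (5), (6) and (8), gives
$$F'(s)\ge\frac{F((1+\tau)s)-F(s)}{\tau s}\ge(1-\tfrac\tau2)e'(s)-5\xi\ge e'(s)-\tau D\omega'(s),$$
$$E_0'(s)\le\frac{E_0(s)-E_0((1-\tau)s)}{\tau s}\le(1+\tau)e_0'(s)+2\xi\le e_0'(s)+\tau D\omega'(s).$$
Since $e'-2e_0'=\omega'$, we get $g'\ge(1-3\tau D)\omega'=(1-\eta)\omega'$.

Suppose $0\le s<\tau$. By concavity,
$$F'(s)\ge F'(\tau)\ge(d+1)(1-\tau)-\tau D\ge d+1-2\tau D .$$
The trial function $1$ gives $E_0\le\varepsilon\nu(U)$, so $E_0'(s)\le E_0'(0)\le d/2+\tau$. Thus $g'\ge1-3\tau D\ge(1-\eta)\omega'$ here too. Integration proves (1). ∎

The two bounds on $E_0'$ also give
$$E_0'(s)\le(1+\eta)e_0'(s)\qquad\text{for all }s\ge0. \tag{9}$$
Here we use $\omega'\le2e_0'$ when $s\ge\tau$, and $e_0'\ge(1-\tau)d/2$ when $s<\tau$.

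### Proof of Theorem 3.3

For small $h$, all the measures $\mu_\varepsilon$ exist by Theorem 3.2. By inserting the points $\varepsilon+1,\varepsilon+2,\dots$, we may assume $\varepsilon'-\varepsilon\le1$. Take any sequence of admissible $(h,\varepsilon,\varepsilon',v)$ with $h\to0$. It suffices to prove (3) along a subsequence, so we pass to subsequences freely. The constant $c_*$ is specified in Step 5.

**Step 0: rescaling.** Put
$$s=\varepsilon h,\quad t=(1+s)^{-1/2},\quad \ell^2=ht,\quad p=\varepsilon ht^2=1-t^2,\quad \tilde p=\varepsilon'ht^2,\quad\delta=\tilde p-p\le h .$$
We work in the variable $y=x/\ell$, with
$$\hat V(y)=V(\ell y)/\ell^2,\qquad \hat U(y)=U(\ell y)/\ell^2,\qquad \rho=e^{-t\hat V}.$$
Both $\hat V$ and $\hat U$ converge locally uniformly to $V_0$. We may assume $t\to t_\infty\in[0,1]$. The form $tQ_\varepsilon$ becomes
$$\hat Q_p(f)=\int(|\nabla f|^2+p\hat Uf^2)\rho\quad\text{in }L^2(\rho).$$
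Let $(\phi,E)$ and $(\tilde\phi,\tilde E)$ be the principal eigenpairs of $\hat Q_p$ and $\hat Q_{\tilde p}$. Let $\mu\propto\phi\rho$ be the rescaled $\mu_\varepsilon$. Define
$$b=\frac{\tilde E-E}{\delta},\qquad \Omega_i=t\omega_i(s)=\sqrt{t^2a_i^2+2(1-t^2)a_i}\ \ge\sqrt{a_i}.$$

If $p>0$, testing the eigenvalue equation with $1$ gives $\mu(\hat U)=E/p=E_0(s)/(st)$. By (9) and (5), this is at most $4e_0'(s)/t=2\sum a_i/\Omega_i\le2D$. If $p=0$, the bound $\mu(\hat U)\le2D$ follows from (7). Concavity of $E_0$ and (9) now give
$$0\le b\le\tilde E/\tilde p\le\mu(\hat U)\le2D,\qquad b\le(1+o(1))\sum_i\frac{a_i}{2\Omega_i}. \tag{10}$$
By (4), there is a fixed $R_0$ such that, for small $h$, $\hat U\ge4D$ outside the ball $B_{R_0}$. From now on $\Omega_i$ denotes its limit along the sequence.

**Step 1: a maximum principle.** Let $r=\tilde\phi/\phi$. We claim that
$$\sup_{|y|\ge R}r=\max_{|y|=R}r\qquad(R\ge R_0). \tag{11}$$
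Let $k$ be the right side, and put $f=(\tilde\phi-k\phi)_+\mathbf 1_{|y|>R}$. This function lies in both form domains. The two eigenvalue equations give
$$\hat Q_p(f)-E\|f\|^2=-\delta\int(\hat U-b)\tilde\phi f\rho\le0 .$$
So $f$ is a multiple of $\phi$. Since it vanishes on $B_R$, it is zero. This proves (11).

The same argument for the pair $(0,p)$ shows that $\phi$ attains its maximum in $\overline B_{R_0}$. Normalize so that $\max\phi=\max r=1$, and set
$$w=(1-r)/\delta\ge0 .$$
Then $w$ vanishes somewhere in $\overline B_{R_0}$. The rescaled $\mu_{\varepsilon'}$ is $r\mu/\mu(r)$. With $\hat v=v/\ell^2$, inequality (3) is therefore equivalent to
$$\mathrm{Cov}_\mu\big(w,\mathbf 1_{\hat V>\hat v}\big)>0. \tag{12}$$

**Step 2: the limit of $\mu$.** We use the local Harnack and Hölder estimates for uniformly elliptic divergence-form equations with bounded coefficients and bounded right side (Gilbarg & Trudinger, 2001, Theorems 8.17, 8.18 and 8.24). Together with the local energy estimate, they show that $\phi$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to some $\phi_\infty$ with $0<\phi_\infty\le1$. This limit solves the eigenvalue equation with weight $\rho_\infty=e^{-t_\infty V_0}$ and potential $(1-t_\infty^2)V_0$.

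By (4) and (10), the measures $\mu$ are tight and $\mu(B_{R_0})\ge1/2$. Hence $\int\phi\rho\to\int\phi_\infty\rho_\infty\in(0,\infty)$. In particular $\phi_\infty\sqrt{\rho_\infty}$ is a positive $L^2$ eigenfunction of a harmonic oscillator, so it is the ground state:
$$\phi_\infty^2\rho_\infty=e^{-\frac12\sum\Omega_iy_i^2}.$$
The density of $\mu$ thus converges locally uniformly to that of a centred Gaussian $\mu_\infty$ with independent coordinates.

**Step 3: the limit of $w$.** The eigenvalue equations give, weakly,
$$-\mathrm{div}(\phi^2\rho\nabla w)=(\hat U-b)\,r\,\phi^2\rho .$$
The right side is locally uniformly bounded. Since $w\ge0$ has a zero in $\overline B_{R_0}$, Harnack's inequality bounds $w$ on every ball. Hence $r=1-\delta w\to1$ and $w\to w_\infty$ locally uniformly, where $\min w_\infty=0$ and
$$-\mathcal Gw_\infty=V_0-b_\infty,\qquad \mathcal G=\Delta-\sum_i\Omega_iy_i\partial_i,\qquad b_\infty=\lim b .$$

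Put $q=\sum a_iy_i^2/(4\Omega_i)$. Then $-\mathcal Gq=V_0-\sum a_i/(2\Omega_i)$. By (10), the smooth function $u=w_\infty-q$ satisfies $\mathcal Gu\le0$, and also $u\ge-q$.

Choose a closed ball outside which $\mathcal G|y|^4<0$. For each $\beta>0$, the function $u+\beta|y|^4$ tends to infinity and must attain its minimum in that ball. Letting $\beta\downarrow0$ shows that $u$ attains a global minimum. By the strong minimum principle $u$ is constant, so $w_\infty=q$. With (11), this gives
$$w\to q\ \text{ locally uniformly},\qquad \inf_{|y|\ge R}w\to\min_{|y|=R}q\ge cR^2\quad(R\ge R_0). \tag{13}$$

**Step 4: bounded levels.** Suppose $\hat v\to v_\infty<\infty$. By Fatou's lemma, $\liminf\mu(w)\ge\mu_\infty(q)>0$. By (4), the sets $\{\hat V\le\hat v\}$ lie in a fixed ball.

If $v_\infty=0$, these sets shrink to the origin, so $\mu(w\mid\hat V\le\hat v)\to0$. If $v_\infty>0$, then
$$\mu(w\mid\hat V\le\hat v)\to\mu_\infty(q\mid V_0\le v_\infty)<\mu_\infty(q).$$
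The inequality is strict because, given the other coordinates, the conditioning restricts $y_i$ to a bounded symmetric interval, which lowers the mean of $y_i^2$. In both cases (12) follows.

**Step 5: unbounded levels.** Suppose $\hat v\to\infty$. The set $\{\hat V>\hat v\}$ eventually avoids each fixed ball, so by (13) the infimum of $w$ on it tends to infinity. To prove (12), it is then enough to bound $\mu(w)$. Equivalently, we bound $\int\chi\rho$, where
$$\chi=\phi w=(\phi-\tilde\phi)/\delta .$$
This function is nonnegative, locally uniformly bounded, and in the domain of $\hat Q_{\tilde p}$. For every $f$ in that domain,
$$\int\big(\nabla\chi\cdot\nabla f+(\tilde p\hat U-\tilde E)\chi f\big)\rho=\int(\hat U-b)\phi f\rho . \tag{14}$$
By (10), $\tilde p\hat U-\tilde E\ge\tilde p\hat U/2$ outside $B_{R_0}$.

If $t_\infty<1$, then $\tilde p\ge c$. Taking $f=1$ in (14) and using (10) bounds $\int\chi\rho$.

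Now let $t_\infty=1$. Fix $r_0>0$ such that $0.9V_0\le V\le1.1V_0$ and $U\le2V_0$ on $\{|x|\le r_0\}$, and define
$$c_*=\inf_{|x|\ge r_0}V>0 .$$
In the present case $v/h\to\infty$, so eventually $\varepsilon'\ge e^{-c_*/(2h)}$.

Take a smooth $\theta$ with values in $[0,1]$, equal to $0$ on $B_{R_0}$ and to $1$ outside $B_{2R_0}$. Put $\zeta=\theta\chi$. Taking $f=\theta^2\chi$ in (14) gives
$$N^2:=\int\big(|\nabla\zeta|^2+\tfrac12\tilde p\hat U\zeta^2\big)\rho\ \le\int|\nabla\theta|^2\chi^2\rho+\int\hat U\zeta\rho\ \le\ C+\int\hat U\zeta\rho . \tag{15}$$
We show that the last integral is at most $CN$.

On the ball $O=\{|y|\le r_0/\ell\}$ we eventually have $e^{-1.1V_0}\le\rho\le e^{-0.8V_0}$. The Gaussian weight $e^{-1.1V_0}$, restricted to any convex set, has Poincaré constant at most $1$ (Brascamp & Lieb, 1976). Since $\zeta$ vanishes on $B_{R_0}$, it follows that $\int_O\zeta^2e^{-1.1V_0}\le CN^2$. By Cauchy–Schwarz,
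$$\int_O\hat U\zeta\rho\le CN\Big(\int V_0^2e^{-V_0/2}\Big)^{1/2}\le CN .$$

Outside $O$, Assumption 3.1(3) gives $\int_{O^c}\hat U\rho\le C\ell^{-d-2}e^{-c_*/h}$, while $\tilde p\ge ht^2e^{-c_*/(2h)}$. Therefore
$$\int_{O^c}\hat U\zeta\rho\le N\Big(\frac2{\tilde p}\int_{O^c}\hat U\rho\Big)^{1/2}=o(1)\,N .$$

Now (15) gives $N\le C$, and hence $\int\hat U\zeta\rho\le C$. Since $\hat U\ge4D$ on the support of $\zeta$, the integral $\int\chi\rho$ is bounded. ∎

### Proof of Theorem 3.4

It suffices to show $g/g_*\to1$ along sequences with $h\to0$ and $\varepsilon\to\varepsilon_\infty\in[0,\infty]$.

**Step 1: $\varepsilon_\infty<\infty$.** Conjugation by $e^{-V/(2h)}$ turns the operator into
$$-h\Delta+P/h-\tfrac12\Delta V+\varepsilon U,\qquad P=\tfrac14|\nabla V|^2 .$$
Fix $\delta\in(0,1)$. Choose smooth bounded $J_\pm$ equal to $-\frac12\Delta V(z)+\varepsilon_\infty U(z)\pm\delta$ at each critical point $z$. By Assumption 2.1, the potential above is eventually at least $(1-\delta)P/h+J_-$ everywhere. It is at most $P/h+J_+$ near the critical points.

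Apply Proposition 2.3 and let $\delta\downarrow0$. The min–max values converge to the increasing rearrangement of the numbers
$$r_z^0+\varepsilon_\infty U(z)+\sum_in_i|a_i(z)|,\qquad \nabla V(z)=0,\quad n_i\in\{0,1,\dots\}. \tag{16}$$
Here $a_i(z)$ are the eigenvalues of $\nabla^2V(z)$, $r_z^0=0$ at local minima, and $r_z^0=r_z$ otherwise. Thus $E_0\to0$, and $g$ and $g_*$ have the same limit. This proves the claim unless the limit is zero, which happens only when $\varepsilon_\infty=0$ and there is a local minimum other than $x^*$.

**Step 2: $\varepsilon_\infty=0$, with local minima $z_1,\dots,z_n\ne x^*$.** Order these so that $S_{z_1}>\dots>S_{z_n}$. Let $\psi_0=1,\psi_1,\dots,\psi_n$ be the first orthonormal eigenfunctions of $Q_0$. By Proposition 2.2, their eigenvalues are $0$ and $\lambda_j=(1+o(1))r_{z_j}$. By (16), the next min–max value satisfies $\lambda_{n+1}\ge c$.

We first locate the eigenfunctions with the usual cutoff quasimodes (Helffer et al., 2004). The point $z_j$ is the unique minimizer of $V$ on its component of $\{V<V(\tilde z_j)\}$. Take a cutoff, compactly supported in this component and equal to $1$ on the part where $V\le V(\tilde z_j)-\delta$. Normalize it in $L^2(\nu)$ to get $f_j$, and put $f_0=1$. For small fixed $\delta$ and $1\le j\le n$,
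$$f_j^2\nu\to\delta_{z_j}\ \text{weakly},\qquad\|f_j\|_\infty\le e^{C/h},\qquad Q_0(f_j)\le e^{-(S_{z_j}-2\delta)/h}=o(\lambda_{j+1}).$$
So the $f_j$ are asymptotically orthonormal, and $f_j$ lies within $o(1)$ of $\mathrm{span}(\psi_0,\dots,\psi_j)$. By induction, after choosing signs, $\|\psi_j-f_j\|\to0$.

Put $\Gamma=\min_{j\ge1}(\lambda_j+\varepsilon U(z_j))$. Then $\Gamma/g_*\to1$, $\Gamma\to0$ and $\Gamma\ge c\varepsilon$. Since $0\le E_0\le\varepsilon\nu(U)=o(\varepsilon)$, it remains to show $E_1/\Gamma\to1$.

*Lower bound.* Let $\bar U=\min\{U,\max_jU(z_j)\}$. Then $\nu(\bar U\psi_i\psi_j)\to U(z_j)\delta_{ij}$ for $i,j\ge1$. Write a unit vector $f\perp1$ in the form domain as $\sum_{j\ge1}c_j\psi_j+f^\perp$, with $f^\perp$ orthogonal to $\psi_0,\dots,\psi_n$. Uniformly in $f$,
$$Q_\varepsilon(f)\ge\sum_j(\lambda_j+\varepsilon U(z_j))c_j^2+c\|f^\perp\|^2-C\varepsilon\|f^\perp\|-o(\varepsilon)\ge\Gamma-o(\varepsilon).$$
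The last step uses $C\varepsilon\|f^\perp\|\le\frac c2\|f^\perp\|^2+O(\varepsilon^2)$. Hence $E_1\ge(1-o(1))\Gamma$.

*Upper bound.* Let $\bar\psi_j$ be $\psi_j$ truncated at $\pm\|f_j\|_\infty$. Then $Q_0(\bar\psi_j)\le\lambda_j$ and $\|\bar\psi_j-f_j\|\to0$. For a large fixed $T$, Assumption 3.1(3) gives
$$\nu(U\bar\psi_j^2\mathbf 1_{V>T})\le e^{2C/h}\nu(U\mathbf 1_{V>T})\to0 .$$
Therefore $\nu(U\bar\psi_j^2)\to U(z_j)$. Since $\nu(U)\to0$, the Rayleigh quotient on $\mathrm{span}(1,\bar\psi_j)$ is at most $(1+o(1))(\lambda_j+\varepsilon U(z_j))$. Hence $E_1\le(1+o(1))\Gamma$.

**Step 3: $\varepsilon_\infty=\infty$.** Since $\omega\le1+\varepsilon h=o(\varepsilon)$, eventually $g_*=\omega$. Fix $\varepsilon_1$ so large that Step 1 gives $g(\sigma,\varepsilon_1)\to1$. We also have $\omega(\sigma,\varepsilon_1)\to1$. Applying (1) between $\varepsilon_1$ and $\varepsilon$ gives $g\ge(1-\eta)\omega-o(1)$.

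For the reverse bound, regard $g$ and $\omega$ as functions of $s=\varepsilon h$, and put $\bar s=\max(s,\tau)$. Monotonicity, (8) and (5) give
$$g(s)\le g(\bar s)\le(1+\tau)\omega(\bar s)\le(1+\tau)^2\omega(s).$$
Let $\eta\downarrow0$, so that also $\tau\downarrow0$. ∎

### Proof of Proposition 3.5

Neither (16) nor the concavity of $F$ and $E_0$ uses a derivative of $m$. Let $u_*>0$ be the least value of $U$ at a local minimum other than $x^*$. For small fixed $\varepsilon_0$, (16) gives $F\to\varepsilon u_*$ at $\varepsilon=\varepsilon_0$ and $\varepsilon=2\varepsilon_0$. By concavity, the right derivative of $g$ in $\varepsilon$ on $[0,\varepsilon_0]$ is at least
$$\frac{F(2\varepsilon_0)-F(\varepsilon_0)}{\varepsilon_0}-2\nu(U).$$
This tends to $u_*>0$ as $h\to0$. ∎

### Proof of Proposition 4.1

(a) Let $V\ge0$ be smooth and equal to $|x|^2/2$ near $0$ and near infinity. Let it vanish at exactly one other point $z$, with Hessian $\mathrm{diag}(1/4,4)$ there. For $\varepsilon=s/h$ with $s>0$, apply Proposition 2.3 with $P=|\nabla V|^2/4+sV$ and $J=-\Delta V/2$. The limiting spectrum is the union of the spectra of the two quadratic models.

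The ground energies $e_0^{(0)}$ and $e_0^{(z)}$ of these models satisfy
$$e_0^{(0)}-e_0^{(z)}\sim\tfrac9{16}s^2\quad(s\to0),\qquad e_0^{(0)}-e_0^{(z)}\sim-\tfrac12\sqrt{s/2}\quad(s\to\infty).$$
So there are $0<s_1<s_2$ such that they differ at $s_1$ and agree at $s_2$. Then $g(\sigma,s_1/h)$ has a positive limit, while $g(\sigma,s_2/h)\to0$.

(b) Fix $\sigma,\varepsilon>0$. The gap is continuous under locally uniform convergence of nonnegative potentials that tend to infinity uniformly. To see this, rescale to $h=1$, add $1$ to the killing functions (which leaves the gaps unchanged), and apply Lemma A.1 in both directions with $R$ large.

Now fix a small $\sigma_1$ in (a), and add a small positive bump near $z$. The resulting $V_*$ satisfies Assumption 3.1. By continuity, its gap still decreases between two positive values of $\varepsilon$.

(c) Write $V_*=|x|^2/2+\Psi$, with $\Psi\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Choose $\ell_n\downarrow0$ with $\ell_{n+1}/\ell_n\to0$, such that the functions $\Psi(\cdot/\ell_n)$ have disjoint supports. Set
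$$V(x)=|x|^2/2+\sum_n\ell_n^2\,\Psi(x/\ell_n).$$
This function has Lipschitz gradient and is comparable to $|x|^2$. Its gap at $(\ell_n\sigma_1,\varepsilon/\ell_n^2)$ equals the gap of $V(\ell_n\,\cdot)/\ell_n^2$ at $(\sigma_1,\varepsilon)$. These rescaled potentials converge locally uniformly to $V_*$, so the continuity in (b) finishes the proof. ∎

### Proof of Proposition 4.2

Put $\varrho(x)=|x-(1/2,0)|$. Choose a smooth $V$, positive away from $0$, such that

- $V=|x|^2/2$ on $\{\varrho\ge1/4\}$;
- $V\ge7$ on $\{1/8\le\varrho\le3/16\}$;
- $V\le1/2$ on the disc $G=\{\varrho\le1/16\}$.

Here $\varepsilon=e^{-5/h}$, $\int e^{-V/h}\asymp h$ and $E_0\le C\varepsilon h$. Normalize $\phi=\phi_\varepsilon$ by $\max\phi=1$. By Step 1 of the proof of Theorem 3.3, the maximum is attained in $B_{1/8}$ for small $h$.

*The spurious well is emptied.* Let $\theta$ be a cutoff equal to $1$ on $\{\varrho\le1/8\}$ and to $0$ on $\{\varrho\ge3/16\}$. Testing the eigenvalue equation with $\theta^2\phi$ gives
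$$c\varepsilon\,\nu(\theta^2\phi^2)\le h\,\nu(|\nabla\theta|^2)\le Ce^{-7/h}.$$
Hence $\nu(\phi\mathbf 1_G)\le Ce^{-1/h}$, and
$$\nu(\phi)\le1-\nu(G)+Ce^{-1/h}\le1-ce^{-1/(2h)}. \tag{17}$$

*The outer region is almost unaffected.* On the connected domain $\mathcal O=B_1\cap\{\varrho>1/4\}$ we have $V\le1/2$. Since $h\nu(|\nabla\phi|^2)\le E_0$, Poincaré's inequality gives a constant $k$ with $\|\phi-k\|_{H^1(\mathcal O)}\le Ce^{-9/(4h)}$.

On $B_{1/4}$ the equation reads $h\Delta\phi=x\cdot\nabla\phi+(\varepsilon V-E_0)\phi$. The interior $H^2$ estimate and Sobolev embedding give $|\phi-k|\le Ce^{-2/h}$ on $B_{1/8}$, so $|1-k|\le Ce^{-2/h}$. By the trace theorem, the mean $\bar\phi(r)$ of $\phi$ over $\{|x|=r\}$ satisfies $\bar\phi(1)\ge1-Ce^{-2/h}$.

For $r\ge1$, where $V=r^2/2$,
$$h\big(re^{-V/h}\bar\phi'\big)'=re^{-V/h}(\varepsilon V-E_0)\bar\phi\le\varepsilon rVe^{-V/h}.$$
The flux $re^{-V/h}\bar\phi'$ has a limit at infinity, which is zero because $\bar\phi$ is bounded. Integrating from $r$ to infinity gives $-\bar\phi'\le\varepsilon(V+h)/r\le\varepsilon r$. Thus $\bar\phi(r)\ge\bar\phi(1)-\varepsilon V$.

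For a fixed $v>\max_{\overline B_1}V$ we conclude that
$$\nu(\phi\mid V>v)\ge1-Ce^{-2/h}-\varepsilon(v+h).$$
By (17) this exceeds $\nu(\phi)$ for small $h$, which is equivalent to $\mu_\varepsilon(V>v)>\nu(V>v)$. ∎
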